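\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}{{\noindent\bf Proof:}}{\hfill$\Box$\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\W}{\mathcal{W}^*}
\newcommand{\Ub}{\overline{U}}
\newcommand{\Vb}{\overline{V}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}

\title{A short proof of the KL property of exponent $1/2$ for $\ell_{2,0}$-norm and DC regularized factorizations}
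\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits a theorem of Bi, Tao and Pan: the balanced $\ell_{2,0}$-norm regularized factorization of a noiseless least squares loss has the KL property of exponent $1/2$ at its global minimizers, with an explicit radius and constant. We prove it by writing the residual as a sum of two orthogonal matrices and pairing the gradient with the direction read off from this sum. The proof keeps the original radius, enlarges the constant, and relaxes the bound on the restricted condition number from at most $3201/3199$ to $16$. It also yields the companion theorem for the DC surrogates, with one constant corrected. An example shows that a correction is necessary.
\end{abstract}

\section{Introduction}\label{sec1}

Let $M\in\R^{m\times n}$ be an unknown matrix of rank $r\ge1$, observed through a linear operator $\A\!:\R^{m\times n}\to\R^p$. When $r$ is not known, one may try to recover $M$ from
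\begin{equation}\label{rank-reg}
 \min_{Z\in\R^{m\times n}}\big\{\nu f(Z)+\rank(Z)\big\}
 \quad{\rm with}\quad f(Z):=\frac12\|\A(Z-M)\|^2,
\end{equation}
where $\nu>0$. Given an upper estimate $\kappa$ of $r$ and a weight $\mu>0$, Bi, Tao and Pan \cite{BTP} replace \eqref{rank-reg} by the factored problem
\begin{equation}\label{Psi}
 \min_{U\in\R^{m\times\kappa},\,V\in\R^{n\times\kappa}}
 \Big\{\Psi(U,V):=F(U,V)+\frac12\big(\|U\|_{2,0}+\|V\|_{2,0}\big)\Big\},
\end{equation}
in which $\|\cdot\|_{2,0}$ counts nonzero columns and
\begin{equation}\label{F}
 F(U,V):=\nu f(UV^{\T})+\frac{\mu}{4}\|U^{\T}U-V^{\T}V\|_F^2 .
\end{equation}
Their main result \cite[Theorem 4.1]{BTP} is a Kurdyka-{\L}ojasiewicz (KL) inequality of exponent $1/2$ for $\Psi$, valid within distance $\sqrt{\sigma_r(M)}/4$ of each global minimizer. Inequalities of this kind give linear rates for first-order methods \cite{ABRS}. The proof in \cite{BTP} uses a polarized restricted isometry inequality, partitions both factors in the singular bases of $M$, and combines four block estimates. It requires $\A$ to be extremely close to a multiple of an isometry on matrices of rank at most $2r$. Later papers treat other regularizers (see, e.g., \cite{TPB,CSZ}), but we know of no other proof of this theorem as stated.

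\medskip

Three lines of research bear on the smooth case with $\kappa=r$. The first aligns $(U,V)$ with a solution, by an orthogonal matrix \cite{Tu} or an invertible one \cite{MLC}, and often lifts the problem to a symmetric one. In this line, Y.~Bi, Zhang and Lavaei \cite{BZL} use a semidefinite program to obtain a gradient inequality for general losses and every restricted isometry constant. Their Frobenius radius is larger than ours, but their balancing weight is tied to that constant. The second line derives the exponent from quadratic growth \cite{RB}, or from the rank theorem and symmetry \cite{JO}. It is very general, but does not supply the radius asserted in \cite{BTP}. The third line, which is the closest to this work, uses the fact that the residual $E=UV^{\T}-M$ is nearly tangent to the manifold of rank $r$ matrices. Wei et al.\ \cite[Lemma 4.1]{WCCL} bound its normal component through a perturbation lemma for singular subspaces, and Zhang, Fattahi and Zhang \cite{ZFZ} turn an angle estimate into gradient dominance for symmetric factorizations.

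\medskip

We borrow from the third line the idea of pairing the gradient with a direction whose image under the Jacobian of $(U,V)\mapsto UV^{\T}$ is close to $E$. Our contribution is a choice of direction that needs no auxiliary estimate. If $M=\Ub\,\Vb^{\T}$, then $E$ is \emph{exactly} of the form
\[
 E=XV^{\T}+\Ub Y^{\T}\quad{\rm with}\quad \Ub^{\T}X=0 .
\]
The two terms are orthogonal, so $\|E\|_F$ controls $X$ and $Y$. The image $XV^{\T}+UY^{\T}$ of $(X,Y)$ differs from $E$ only by $(U-\Ub)Y^{\T}$. The Cauchy-Schwarz inequality then finishes the argument (Proposition \ref{core}). No alignment, lifting, tangent space projection, subspace perturbation bound or polarization is involved.

\medskip

Together with two routine facts, Lemmas \ref{partial} and \ref{minimizers}, this proves Theorem \ref{main}, which contains \cite[Theorem 4.1]{BTP} with its radius and constant (Corollary \ref{original}). Sections \ref{sec3.2} and \ref{sec4.2} are not needed for that result. They treat the DC (difference of convex functions) surrogates of $\Psi$ considered in \cite[Theorem 4.2]{BTP}. No result of \cite{BTP} is used in any proof, and all references to it are to the 2019 arXiv version.

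\section{Notation and preliminaries}\label{sec2}

For a matrix $A$, we write $\|A\|$ for its spectral norm, $\sigma_i(A)$ for its $i$-th largest singular value, $A_j$ for its $j$-th column, and $A_J$ for the submatrix of the columns indexed by $J$. We abbreviate $\sigma_i:=\sigma_i(M)$. Pairs of matrices carry the product trace inner product, so that $\|(A,B)\|_F^2=\|A\|_F^2+\|B\|_F^2$. Formula \eqref{F} defines $F$ for factors with any common number of columns. If $A$ has $r$ columns, then $\sigma_r(A)=\min_{\|z\|=1}\|Az\|$. Hence, for matrices with $r$ columns,
\begin{equation}\label{basic}
\begin{gathered}
 \|A_j\|\ge\sigma_r(A)\ge\sigma_r(A')-\|A-A'\|,\\
 \sigma_r(A)\|B\|_F\le\|AB^{\T}\|_F\le\|A\|\|B\|_F .
\end{gathered}
\end{equation}

\subsection{Subdifferentials and the KL property}

Let $g$ be a real-valued function on a Euclidean space. As in \cite[Definition 8.3]{RW}, $v$ is a regular subgradient of $g$ at $z$ if $g(z')\ge g(z)+\langle v,z'-z\rangle+o(\|z'-z\|)$. The set $\partial g(z)$ consists of the limits of regular subgradients at points $z^k\to z$ with $g(z^k)\to g(z)$.

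\begin{definition}
The function $g$ has the KL property of exponent $1/2$ at $\overline z$ if there are $\gamma,\eta>0$ such that $\dist^2(0,\partial g(z))\ge\gamma[g(z)-g(\overline z)]$ for all $z$ near $\overline z$ with $0<g(z)-g(\overline z)<\eta$.
\end{definition}

The next observation takes the place of subdifferential calculus.

\begin{lemma}\label{partial}
Suppose that $g(x,y)=g_1(x,y)+g_2(y)$ near $(x^0,y^0)$, with $g_1$ continuously differentiable. Then $\dist(0,\partial g(x^0,y^0))\ge\|\nabla_xg_1(x^0,y^0)\|$.
\end{lemma}
\begin{proof}
If $(v,w)$ is a regular subgradient at a nearby point $(x,y)$, varying $x$ alone shows that $v=\nabla_xg_1(x,y)$. This equality passes to the limit.
\end{proof}

\subsection{Restricted eigenvalues}

Throughout, $\alpha\le\beta$ denote the $2r$-restricted smallest and largest eigenvalues of $\A^*\A$, that is, the best constants in
\begin{equation}\label{RE}
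 \sqrt{\alpha}\,\|Z\|_F\le\|\A(Z)\|\le\sqrt{\beta}\,\|Z\|_F
 \quad{\rm whenever}\ \rank(Z)\le2r .
\end{equation}
The Eckart-Young theorem states that $\|Z-M\|_F^2\ge\sum_{i>k}\sigma_i^2$ when $\rank(Z)\le k$. Thus, for $d=0,\ldots,r$,
\begin{equation}\label{EY}
 \|\A(Z-M)\|\ge\sqrt{\alpha d}\,\sigma_r\quad{\rm whenever}\ \rank(Z)\le r-d .
\end{equation}

\section{Global minimizers of the factored reformulations}\label{sec3}

This section identifies the points at which the KL property will be proved. The statements are those of \cite[Section 3]{BTP}, and the proofs are condensed from the ones given there.

\subsection{$\ell_{2,0}$-norm regularized factorization}

\begin{lemma}\label{minimizers}
Suppose that $\alpha>\frac{2}{\nu\sigma_r^2}$. Then $M$ is the only solution of \eqref{rank-reg}. If moreover $\kappa\ge r$, then $\min\Psi=r$, and the set of global minimizers of $\Psi$ is
\[
 \W:=\big\{(\Ub,\Vb)\ |\ \Ub\,\Vb^{\T}=M,\ \Ub^{\T}\Ub=\Vb^{\T}\Vb,\ \|\Ub\|_{2,0}=\|\Vb\|_{2,0}=r\big\}.
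\]
For $(\Ub,\Vb)\in\W$, the nonzero columns of both factors have the same index set $J$, and $\sigma_i(\Ub_J)=\sigma_i(\Vb_J)=\sqrt{\sigma_i}$ for $i\le r$.
\end{lemma}
\begin{proof}
For $Z\ne M$ we have $\nu f(Z)+\rank(Z)>r$. This follows from \eqref{EY} if $\rank(Z)<r$, from \eqref{RE} if $\rank(Z)=r$, and is obvious otherwise. As $\rank(UV^{\T})\le\min(\|U\|_{2,0},\|V\|_{2,0})$, we get $\Psi\ge r$, with equality exactly on $\W$. An SVD of $M$ shows that $\W\neq\emptyset$. The sum $M=\sum_j\Ub_j\Vb_j^{\T}$ needs $r$ nonzero terms, so the two index sets agree. Finally, $\Ub^{\T}\Ub=\Vb^{\T}\Vb$ gives $MM^{\T}=(\Ub\,\Ub^{\T})^2$ and $M^{\T}M=(\Vb\,\Vb^{\T})^2$.
\end{proof}

\subsection{DC regularized factorizations}\label{sec3.2}

Let $\phi$ be convex and finite on an open interval containing $[0,1]$, with $\phi(1)=1$ and $\min_{[0,1]}\phi=0$. For $t\ge0$ put
\[
 \theta(t):=\min_{u\in[0,1]}\big\{\phi(u)+(1-u)t\big\}.
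\]
This is the function written $t-\psi^*(t)$ in \cite{BTP}. It is concave and nondecreasing with $\theta(0)=0$. Since $\phi(u)\ge1-\phi'_-(1)(1-u)$, it equals $1$ for $t\ge\phi'_-(1)$. For $\rho>0$, the DC surrogate of $\Psi$ is
\[
 \Theta_\rho(U,V):=F(U,V)+\frac12\sum_{j=1}^{\kappa}\big[\theta(\rho\|U_j\|)+\theta(\rho\|V_j\|)\big].
\]
Write $\tau:=\phi'_-(1)/\rho$ and $q:=(1+2\sqrt{r/\mu})^{1/2}$. Then $\min(1,t/\tau)\le\theta(\rho t)\le1$. When $\alpha>\frac{2}{\nu\sigma_r^2}$, the threshold condition of \cite{BTP}, namely $\rho>\overline\rho:=\max\big(1,\frac{\sqrt{\nu\kappa}\,\|\A\|q}{\sqrt{\nu\alpha}\sigma_r-\sqrt2}\big)\phi'_-(1)$, reads
\begin{equation}\label{threshold}
 \tau<1\quad{\rm and}\quad\sqrt{\kappa}\,\|\A\|\,q\tau<\sqrt{\alpha}\,\sigma_r-\sqrt{2/\nu}.
\end{equation}

\begin{proposition}\label{DC-min}
Suppose that $\kappa\ge r$, $\alpha>\frac{2}{\nu\sigma_r^2}$ and $\rho>\overline\rho$. Then $\min\Theta_\rho=r$, and the set of global minimizers of $\Theta_\rho$ is $\W$.
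\end{proposition}
\begin{proof}
On $\W$ we have $\Theta_\rho\le\Psi=r$. Conversely, let $\Theta_\rho(U,V)\le r$. Put $a_j:=\min(\|U_j\|,\|V_j\|)$, $I:=\{j\ |\ a_j\ge\tau\}$ and $d:=r-|I|$. Then
\[
 F(U,V)+{\textstyle\sum_{j\notin I}}\,a_j/\tau\le d\le r .
\]
In particular $\big|\|U_j\|^2-\|V_j\|^2\big|\le2\sqrt{r/\mu}$. As $\tau<1$, this gives $\|U_j\|\|V_j\|\le qa_j$ for $j\notin I$, so $\|UV^{\T}-U_IV_I^{\T}\|_F\le q\tau d\le q\tau\sqrt{\kappa d}$. By \eqref{EY} with $Z=U_IV_I^{\T}$,
\[
 \sqrt{2d/\nu}\ge\|\A(UV^{\T}-M)\|\ge\sqrt d\,\big(\sqrt\alpha\,\sigma_r-\sqrt\kappa\,\|\A\|\,q\tau\big).
\]
Now \eqref{threshold} forces $d=0$. Hence $F(U,V)=0$ and all columns outside $I$ vanish, so $\Theta_\rho(U,V)=\Psi(U,V)=r$ and $(U,V)\in\W$.
\end{proof}

\section{KL property of exponent $1/2$}\label{sec4}

For $0<\varepsilon<\sqrt{\alpha/\beta}$, define
\[
 \gamma_\varepsilon:=2(1-\varepsilon)^2\sigma_r\min\big\{\nu(\sqrt\alpha-\varepsilon\sqrt\beta)^2,\ 4\mu\big\}>0 .
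\]

\subsection{The function $\Psi$}\label{sec4.1}

We begin with factors that have exactly $r$ columns. This case carries all of the difficulty.

\begin{proposition}\label{core}
Let $M=\Ub\,\Vb^{\T}$, where $\Ub$ and $\Vb$ have $r$ columns and $\sigma_r(\Ub)=\sigma_r(\Vb)=\sqrt{\sigma_r}$. Let $0<\varepsilon<\sqrt{\alpha/\beta}$. If $\max(\|U-\Ub\|,\|V-\Vb\|)\le\varepsilon\sqrt{\sigma_r}$, then
\[
 \|\nabla F(U,V)\|_F^2\ge\gamma_\varepsilon F(U,V).
\]
\end{proposition}
\begin{proof}
Write $E:=UV^{\T}-M$, $G:=\A^*\A(E)$, $D:=U^{\T}U-V^{\T}V$ and $s:=(1-\varepsilon)\sqrt{\sigma_r}$. By \eqref{basic}, $\sigma_r(U)\ge s$ and $\sigma_r(V)\ge s$. The two terms of
\[
 \nabla F(U,V)=\nu\,(GV,G^{\T}U)+\mu\,(UD,-VD)
\]
are orthogonal, because $\langle U^{\T}GV-V^{\T}G^{\T}U,D\rangle=0$ for the symmetric matrix $D$. Hence
\begin{equation}\label{two-terms}
 \|\nabla F(U,V)\|_F^2\ge\nu^2\|(GV,G^{\T}U)\|_F^2+2\mu^2s^2\|D\|_F^2 .
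\end{equation}

Project the columns of $U$ onto the range of $\Ub$ to get $U=\Ub C+X$ with $\Ub^{\T}X=0$, and set $Y:=VC^{\T}-\Vb$. Then $E=XV^{\T}+\Ub Y^{\T}$ is an orthogonal sum, so
\begin{equation}\label{pythagoras}
 \|E\|_F^2=\|XV^{\T}\|_F^2+\|\Ub Y^{\T}\|_F^2\ge s^2\|X\|_F^2+\sigma_r\|Y\|_F^2 .
\end{equation}
Thus $\|(X,Y)\|_F\le\|E\|_F/s$, and $R:=(U-\Ub)Y^{\T}$ satisfies $\|R\|_F\le\varepsilon\sqrt{\sigma_r}\|Y\|_F\le\varepsilon\|E\|_F$. Both $E$ and $R$ have rank at most $2r$. By the Cauchy-Schwarz inequality and \eqref{RE},
\begin{align*}
 \|(GV,G^{\T}U)\|_F\,\|E\|_F/s
 &\ge\langle GV,X\rangle+\langle G^{\T}U,Y\rangle=\langle G,XV^{\T}+UY^{\T}\rangle\\
 &=\langle\A(E),\A(E)+\A(R)\rangle\\
 &\ge\|\A(E)\|\big(\|\A(E)\|-\|\A(R)\|\big)\\
 &\ge\|\A(E)\|\,(\sqrt\alpha-\varepsilon\sqrt\beta)\,\|E\|_F .
\end{align*}
Therefore $\|(GV,G^{\T}U)\|_F\ge s(\sqrt\alpha-\varepsilon\sqrt\beta)\|\A(E)\|$, which also holds trivially when $E=0$. Substituting this into \eqref{two-terms} and comparing with $F(U,V)=\frac\nu2\|\A(E)\|^2+\frac\mu4\|D\|_F^2$ gives the result.
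\end{proof}

To pass to $\kappa\ge r$, we use the observation, made in \cite[Lemma 4.2]{BTP}, that an additional nonzero column costs $1/2$.

\begin{theorem}\label{main}
Suppose that $\kappa\ge r$, $\alpha>\frac{2}{\nu\sigma_r^2}$ and $0<\varepsilon<\sqrt{\alpha/\beta}$. Let $(\Ub,\Vb)\in\W$. If $\max(\|U-\Ub\|,\|V-\Vb\|)\le\varepsilon\sqrt{\sigma_r}$ and $\Psi(U,V)-\Psi(\Ub,\Vb)<\frac12$, then
\[
 \dist^2(0,\partial\Psi(U,V))\ge\gamma_\varepsilon\big[\Psi(U,V)-\Psi(\Ub,\Vb)\big].
\]
\end{theorem}
\begin{proof}
Take $J$ from Lemma \ref{minimizers}. By \eqref{basic}, the $2r$ columns of $U_J$ and $V_J$ have norm at least $(1-\varepsilon)\sqrt{\sigma_r}>0$, so near $(U,V)$ they contribute the constant $r$ to the regularizer. Since $\Psi(U,V)<r+\frac12$, all other columns of $U$ and $V$ vanish. Thus $\Psi(U,V)-\Psi(\Ub,\Vb)=F(U_J,V_J)$, and Lemma \ref{partial} with $x=(U_J,V_J)$ gives $\dist(0,\partial\Psi(U,V))\ge\|\nabla F(U_J,V_J)\|_F$. Now apply Proposition \ref{core} to $M=\Ub_J\Vb_J^{\T}$.
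\end{proof}

The choice $\varepsilon=1/4$ gives the theorem of Bi, Tao and Pan.

\begin{corollary}[{\cite[Theorem 4.1]{BTP}}]\label{original}
Suppose that \eqref{rank-reg} has a solution of rank at most $\kappa$, that $\alpha>\frac{4}{\nu\sigma_r^2}$, and that
\begin{equation}\label{old-cond}
 \frac\beta\alpha<\frac{128\sigma_1^2(4\sigma_1+\sigma_r)^2+\sigma_r^4}{128\sigma_1^2(4\sigma_1+\sigma_r)^2-\sigma_r^4}.
\end{equation}
Let $(\Ub,\Vb)$ be a global minimizer of $\Psi$. If $\|(U-\Ub,V-\Vb)\|_F<\frac{\sqrt{\sigma_r}}4$ and $0<\Psi(U,V)-\Psi(\Ub,\Vb)<\frac12$, then $\dist^2(0,\partial\Psi(U,V))\ge\gamma[\Psi(U,V)-\Psi(\Ub,\Vb)]$, where
\begin{equation}\label{old-gamma}
 \gamma:=\min\Big\{\frac{\nu\xi^2}{\beta},\,2\mu\sigma_r\Big\},\qquad
 \xi:=\frac{(\beta+\alpha)\sigma_r^4}{128\sigma_1^{3/2}(4\sigma_1+\sigma_r)^2}-\sqrt{\sigma_1}(\beta-\alpha).
\end{equation}
\end{corollary}
\begin{proof}
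By Lemma \ref{minimizers}, $\kappa\ge r$ and $(\Ub,\Vb)\in\W$. Condition \eqref{old-cond} says exactly that $\xi>0$. From $\sigma_1\ge\sigma_r$ and $\alpha\le\beta$ we get $\xi\le\beta\sqrt{\sigma_r}/1600$ and $\beta/\alpha<3201/3199<4$. Hence $\sqrt\alpha-\sqrt\beta/4>\sqrt\beta/4$, so Theorem \ref{main} applies with $\varepsilon=1/4$, and $\gamma_{1/4}\ge\sigma_r\min\{\nu\beta/16,4\mu\}\ge\gamma$.
\end{proof}

\begin{remark}
{\bf(i)} For the radius $\sqrt{\sigma_r}/4$, Theorem \ref{main} needs only $\beta/\alpha<16$. With a smaller radius it allows any finite $\beta/\alpha$. Neither the radius nor $\gamma_\varepsilon$ depends on $\sigma_1$.

\medskip\noindent
{\bf(ii)} The orthogonality behind \eqref{two-terms} is known. It is implicit in \cite{BTP}, and it is the reason why the gradient flow of $f(UV^{\T})$ conserves $U^{\T}U-V^{\T}V$ \cite{DHL}. Splitting the factors along the singular subspaces of $M$ is also standard (see, e.g., \cite{BTP,YD}). The saving comes from splitting only one factor and absorbing the coefficient $C$ into the other, which makes \eqref{pythagoras} free of cross terms.

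\medskip\noindent
{\bf(iii)} One could also approach Corollary \ref{original} through \cite[Lemma 4.1]{WCCL}. That route needs the projector onto the tangent space at $UV^{\T}$, the bound on the normal component of $E$, a separate bound on $\|E\|/\sigma_r$, and a comparison of the projected gradient with $(GV,G^{\T}U)$. Here \eqref{pythagoras} replaces these four steps.
\end{remark}

\subsection{The function $\Theta_\rho$}\label{sec4.2}

For $\Theta_\rho$, an additional column may cost little, but it produces a large subgradient. As in \cite{BTP}, this is ensured by the following condition.

\begin{assumption}\label{assump}
There are $\varpi,c>0$ such that $\theta'(t)$ exists and is at least $c$ for every $t\in(0,\varpi)$.
\end{assumption}

\begin{theorem}\label{main-DC}
Suppose that Assumption \ref{assump} holds, $\kappa\ge r$, $\alpha>\frac{2}{\nu\sigma_r^2}$, $\beta/\alpha<16$ and $\rho>\overline\rho$. Let $(\Ub,\Vb)\in\W$. If
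\[
 \|(U-\Ub,V-\Vb)\|_F<\delta:=\min\Big\{\frac{\sqrt{\sigma_r}}4,\ \frac\varpi\rho,\ \frac{c\rho}{4\sqrt\nu\|\A\|+16\mu\sigma_1}\Big\}
\]
and $\Theta_\rho(U,V)-\Theta_\rho(\Ub,\Vb)<\frac12$, then
\[
 \dist^2(0,\partial\Theta_\rho(U,V))\ge\min\Big\{\gamma_{1/4},\frac{c^2\rho^2}{8}\Big\}\big[\Theta_\rho(U,V)-\Theta_\rho(\Ub,\Vb)\big].
\]
\end{theorem}
\begin{proof}
We first check that $\tau\le\sqrt{\sigma_r}-\delta$. Put $\epsilon_0:=\delta/\sqrt{\sigma_r}\le\frac14$. Since $c\varpi\le\theta(\varpi)\le1$, multiplying the last two entries in the definition of $\delta$ gives $\delta^2\le1/(16\mu\sigma_r)$, that is, $1/\sqrt\mu\ge4\epsilon_0\sigma_r$. With $\tau<1$ we obtain $q^2\ge\tau^2+8\epsilon_0\sigma_r$. If $\tau>(1-\epsilon_0)\sqrt{\sigma_r}$, then $\tau^2\ge(1-2\epsilon_0)\sigma_r$ and
\[
 q^2\tau^2\ge(1+6\epsilon_0)(1-2\epsilon_0)\sigma_r^2\ge\sigma_r^2 .
\]
This is impossible, because \eqref{threshold} and $\|\A\|\ge\sqrt\alpha$ give $q\tau<\sigma_r$.

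Take $J$ from Lemma \ref{minimizers}. The columns of $U_J$ and $V_J$ have norm greater than $\sqrt{\sigma_r}-\delta\ge\tau$, so near $(U,V)$ they contribute the constant $r=\Theta_\rho(\Ub,\Vb)$ to the regularizer. In particular $F(U,V)<\frac12$.

\medskip\noindent
{\bf Case 1:} all columns of $U$ and $V$ outside $J$ vanish. As in Theorem \ref{main}, Lemma \ref{partial} and Proposition \ref{core} give the inequality with the constant $\gamma_{1/4}$.

\medskip\noindent
{\bf Case 2:} $U_j\ne0$ for some $j\notin J$ (the case $V_j\neq0$ is symmetric). We have $\|U_j\|,\|V_j\|<\delta$ and $\|U\|,\|V\|\le\frac54\sqrt{\sigma_1}\le\sqrt{2\sigma_1}$. As $F(U,V)<\frac12$, the matrix $G=\A^*\A(UV^{\T}-M)$ satisfies $\|G\|\le\|\A\|/\sqrt\nu$. Therefore
\[
 \|\nabla_{U_j}F(U,V)\|=\|\nu GV_j+\mu U(U^{\T}U_j-V^{\T}V_j)\|\le(\sqrt\nu\|\A\|+4\mu\sigma_1)\delta\le\frac{c\rho}4 .
\]
Being concave and differentiable on $(0,\varpi)$, $\theta$ is continuously differentiable there. Since $0<\rho\|U_j\|<\varpi$, the gradient of $\frac12\theta(\rho\|\cdot\|)$ at $U_j$ has norm at least $c\rho/2$. Lemma \ref{partial} with $x=U_j$ gives $\dist^2(0,\partial\Theta_\rho(U,V))\ge c^2\rho^2/16$. This suffices because $\Theta_\rho(U,V)-\Theta_\rho(\Ub,\Vb)<\frac12$.
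\end{proof}

\begin{remark}
Theorem \ref{main-DC} has the same neighborhood as \cite[Theorem 4.2]{BTP} and weaker hypotheses, and Case 2 follows the argument given there. The constant printed in \cite{BTP} is $\min\{\gamma,32/(c^2\rho^2)\}$, with $\gamma$ from \eqref{old-gamma}. Its second entry is a slip: the estimates in that proof also lead to $c^2\rho^2/8$. Under the hypotheses of \cite{BTP} we have $\gamma_{1/4}\ge\gamma$, so Theorem \ref{main-DC} always gives the corrected inequality, and gives the printed one whenever $c\rho\ge4$.
\end{remark}

The next example shows that the printed inequality can fail when $c\rho$ is small.

\begin{example}
Let $m=n=\kappa=2$, $\A={\rm vec}$, $\nu=16$, $\mu=1$ and $M=\Ub=\Vb={\rm Diag}(1,0)$. Then $\alpha=\beta=1>\frac{4}{\nu\sigma_r^2}$ and \eqref{old-cond} holds. For small $\eta>0$, put $a:=(1-\eta)/(1-\eta^2)^2<1$ and
\[
 \phi(u):=\max\big\{au^2,\ 1-(1-u)/\eta\big\}.
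\]
The two branches meet at $u=1-\eta^2$, and $\phi'_-(1)=1/\eta$. One finds $\theta'(t)=\max\{1-\frac{t}{2a},\eta^2\}$ on $(0,1/\eta)$ and $\theta(2)=1-\eta+2\eta^2$. So Assumption \ref{assump} holds with $c=\eta^2$ and $\varpi=1/\eta$. As $\overline\rho<4/\eta$, we may take $\rho=10/\eta$, and then $\delta=5\eta/16$.

The pair $U={\rm Diag}(1,\eta/5)$, $V=\Vb$ lies within distance less than $\delta$ of $(\Ub,\Vb)$, and
\[
 \Theta_\rho(U,V)-\Theta_\rho(\Ub,\Vb)=\tfrac12(1-\eta+2\eta^2)+\tfrac14(\eta/5)^4
\]
tends to $\frac12$ from below as $\eta\to0$. Near $(U,V)$, the only nonsmooth term of $\Theta_\rho$ is $\frac12\theta(\rho\|V_2\|)$, which is minimal at $V_2=0$. The gradient of the other terms is therefore a regular subgradient, and its norm $5\eta+(\eta/5)^3$ tends to $0$. However, $\min\{\gamma,32/(c^2\rho^2)\}=\gamma$ for small $\eta$, and $\gamma>0$ does not depend on $\eta$.
\end{example}

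\section{Conclusions}

The KL inequality of Bi, Tao and Pan for the $\ell_{2,0}$-norm regularized factorization follows from the orthogonal decomposition $UV^{\T}-M=XV^{\T}+\Ub Y^{\T}$ and the Cauchy-Schwarz inequality. The resulting radius and constant do not depend on the condition number of $M$, and the same estimate serves for the DC surrogates. The argument uses that the observations are exact, so the noisy setting lies outside its scope.

\end{document}
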